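# Strong Convergence of Steepest Descent for Isotropic Convex Integrals

Claude

*Autonomous unpublished manuscript*

Let $\varphi(u)=\int_{\mathbb R^d}f(u,|\nabla u|)\,dx$, where $u$ is scalar and $f$ is finite, convex, nonnegative, nondecreasing in its second variable, and zero at the origin. Steepest descent for $\varphi$ converges strongly in $L^2$ from every initial value if and only if an explicit integral diverges along both branches of each curve $|\nabla u|=c|u|^{1+2/d}$. Within this class convergence is strong for all real-analytic $f$, but not for all $C^\infty$ functions $f$. When it fails, every solution is asymptotic to a multiple of a spreading peak $s^{d/2}e^{-s|x|}$.

## Introduction

Let $\varphi$ be a proper l.s.c. (lower semicontinuous) convex function which has a minimum on a real Hilbert space. Bruck [4] proved that the solutions of
$$\dot u(t)\in-\partial\varphi(u(t))$$
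converge weakly as $t\to\infty$, and strongly when $\varphi$ is even. He asked whether they always converge strongly. Baillon [1] showed that they do not, by assembling a function on $\ell^2$ from infinitely many homogeneous functions of two variables. There are now similar examples for several discrete methods [7, 8, 12]. These examples do not tell us whether strong convergence can fail for an autonomous parabolic equation, which is the kind of problem the theory was made for, nor how to recognize such an equation.

We answer both questions for the scalar integrals
$$\varphi(u)=\int_{\mathbb R^d}f(u,|\nabla u|)\,dx$$
on $L^2(\mathbb R^d)$. Here $f(z,q)$ is finite, convex and nondecreasing in $q$, and $f\ge 0=f(0,0)$. We assume no smoothness, growth, coercivity, or evenness in $z$. Put
$$\kappa=\frac{zf_z+qf_q}{qf_q},$$
with $\kappa=+\infty$ where this is undefined. Theorem 1 says that all solutions converge strongly if and only if
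$$\int_0\kappa(\pm z,\,cz^{1+2/d})\,\frac{dz}{z}$$
diverges at $0$ for both signs and every $c>0$. Theorem 2 describes all solutions in the remaining case. They tend weakly to $0$, and whatever norm they retain is carried by a dilate of $e^{-|x|}$. Thus the limiting shape does not depend on $f$.

The second case does occur. The integrand $qe^{-z/q}$, continued by $q-z$ for $z<0$, leads formally, for positive $u$, to the equation
$$u_t=\operatorname{div}\Big((1+\ell)e^{-\ell}\frac{\nabla u}{|\nabla u|}\Big)+e^{-\ell},\qquad \ell=\frac{u}{|\nabla u|}.$$
Its solutions satisfy
$$u(t,x)=\text{const}\cdot(\log t)^{-d/2}e^{-|x|/\log t}+o(1)\quad\text{in }L^2,$$
and the constant is positive for an open dense set of nonnegative initial values. We know of no earlier example of Baillon's phenomenon given by an autonomous variational integral.

In the other direction, an integrand of our class gives strong convergence whenever $f\ge\exp(-C|\log q|^2)$ near the origin, and the exponent $2$ is best possible. We also show that strong convergence is unaffected when an energy is replaced by a comparable one. The criterion therefore extends to convex integrands $F(x,u,\nabla u)$ which are comparable with some $f$ as above. We do not treat other anisotropic integrands, systems, or integrals of higher order.

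The earlier positive results give sufficient conditions: compactness (Dafermos and Slemrod [5]), an interior minimum point (Brézis [2]), the convergence condition of Pazy [11], and weakened forms of evenness (Gripenberg [6], Okochi [10]). Translation invariance deprives our functionals of compact level sets, and we proceed differently. Both halves of Theorem 1 come from one differential inequality for the distance between a solution and an explicit curve on a sphere of $L^2$. The picture of a trajectory which drifts along a sphere with little loss of norm is due to Baillon, and recurs in Hundal [8]. Our way of testing an approximate trajectory is related to the principle of Brézis and Ekeland [3], and Lemma 3 excludes a form of what Lions [9] calls vanishing.

## 1. Variational Integrals

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $H=L^2(\mathbb R^d)$, $d\ge1$, and $\rightharpoonup$ for weak convergence. We put $r=|x|$, $u_r=(x/r)\cdot\nabla u$, $B_R=\{r<R\}$, and
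$$w_s(x)=s^{d/2}e^{-sr}\qquad(s>0).$$
The norm of $w_s$ does not depend on $s$, and $w_s\rightharpoonup0$ as $s\to0$. In Sections 1 and 2, $C$ denotes constants depending only on $d$.

*Throughout the paper $f:\mathbb R\times[0,\infty)\to[0,\infty)$ is convex and nondecreasing in its second variable, and $f(0,0)=0$.* Then $f(z,|p|)$ is convex and locally Lipschitz in $(z,p)$, and $f(\theta z,\theta q)\le\theta f(z,q)$ for $0\le\theta\le1$.

For $u\in H^1$ let $\varphi_0(u)=\int f(u,|\nabla u|)\,dx$. With $(j_\delta)$ a standard radial mollifier, define
$$\varphi(u)=\sup_{\delta>0}\varphi_0(u*j_\delta),\qquad u\in H.$$
By Fatou's lemma $\varphi$ is l.s.c., and by the inequalities of Jensen and Fatou $\varphi=\varphi_0$ on $H^1$. Thus $\varphi$ is the l.s.c. envelope of $\varphi_0$. It is convex, invariant under Euclidean motions, and finite on $C_c^\infty$, and $\min\varphi=\varphi(0)=0$.

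By a *solution* we mean an orbit of the contraction semigroup on $H$ generated by $\partial\varphi$. We use the following facts from [2, Chap. III]. A solution is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. For $t>0$ the function $\varphi(u(t))$ is finite and nonincreasing. For almost all $t$ we have $\|\dot u(t)\|\le\|u(0)\|/t$ and
$$(\dot u,v-u)\ge\varphi(u)-\varphi(v)\qquad\text{for all }v\in H.\tag{1.1}$$
Taking $v=0$ we see that $\|u(t)\|$ decreases to a limit, always denoted by $\rho$, and that
$$\int_0^\infty\varphi(u(t))\,dt<\infty,\qquad t\varphi(u(t))\to0.\tag{1.2}$$
By [4, Theorem 4], every solution converges weakly to a minimum point of $\varphi$.

Call a solution *radial* if $u(0)\in H^1$ is a nonnegative nonincreasing function of $r$.

**Lemma 1.**

(a) *If $u(0)\in H^1$, then $u(t)$ is bounded in $H^1$ and converges in $L^2_{\rm loc}$.*

(b) *If $\tilde u(0)\le u(0)$, then $\tilde u(t)\le u(t)$ for all $t$.*

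(c) *A radial solution is at all times a nonnegative nonincreasing function of $r$. In particular*
$$u(t,x)^2\,|B_{|x|}|\le\|u(0)\|^2.\tag{1.3}$$

(d) *If $f(z,q)>0$ for all $z,q>0$, then every minimum point of $\varphi$ is nonpositive.*

*Proof.* Translates of solutions are solutions, so $\|u(t,\cdot+h)-u(t)\|\le|h|\,\|\nabla u(0)\|$. This and Rellich's theorem give (a).

Let $u,\tilde u$ be solutions with values in $H^1$. Let $P$ be either $\mathbb R^d$ or a half-space on whose boundary they agree at all times. Then $\eta=(\tilde u-u)^+1_P\in H^1$. The pair $u+\eta,\ \tilde u-\eta$ arises from $u,\tilde u$ by exchanging values and gradients on $\{\eta>0\}$. Hence (1.1) gives
$$\frac{d}{dt}\tfrac12\|\eta\|^2\le\varphi(u+\eta)+\varphi(\tilde u-\eta)-\varphi(u)-\varphi(\tilde u)=0.$$
With $P=\mathbb R^d$ this proves (b) in $H^1$, and hence in $H$.

A radial solution depends only on $t$ and $r$, by uniqueness. Take for $P$ a half-space containing $0$, and for $\tilde u$ the reflection of $u$ in $\partial P$. We find $\tilde u\le u$ on $P$, which proves (c).

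Finally, suppose a minimum point is not nonpositive. Then some mollification $g$ of it takes a positive value, while $f(g,|\nabla g|)\equiv0$. Since $g$ is smooth and square integrable, there is a point at which $g>0$ and $\nabla g\ne0$. This proves (d). Q.E.D.

The next lemma limits the speed at which a solution can spread.

**Lemma 2.** *Let $u$ be radial, let $a,s,R>0$, and suppose $u(t,x)\le a$ for $r\ge R$ and $t_0\le t\le t_1$. Put*
$$y=a\min(1,e^{-s(r-R)}),\qquad \eta=(\min(u,a)-y)^+.$$
*Then*
$$\|\eta(t_1)\|^2\le\|\eta(t_0)\|^2+C(t_1-t_0)\,f(a,sa)\,(R+1/s)^d.$$

*Proof.* The function $\eta$ belongs to $H^1$, vanishes on $B_R$, and equals $(u-y)^+$ elsewhere. On $\{\eta>0\}$ we have $u-\eta=y$. By (1.1),
$$\frac d{dt}\tfrac12\|\eta\|^2=(\dot u,\eta)\le\varphi(u-\eta)-\varphi(u)\le\int_{r>R}f(y,sy)\le f(a,sa)\int_{r>R}e^{-s(r-R)}.$$
The last integral is at most $C(R+1/s)^d$. Q.E.D.

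It follows that a solution which keeps part of its norm cannot distribute it thinly over many scales.

**Lemma 3.** *If $u$ is radial, $u(t)\rightharpoonup0$, and $\rho>0$, then there exist $\gamma>0$, $t_n\to\infty$, and $s_n>0$ such that $(u(t_n),w_{s_n})\ge\gamma$.*

*Proof.* Let $\mu_t(h)$ be the measure of the ball $\{u(t)>h\}$. If its radius is $1/s$, then $(u(t),w_s)\ge C^{-1}h\,\mu_t(h)^{1/2}$. So if the lemma is false, then for each $\delta>0$ there is $t_0$ such that
$$h^2\mu_t(h)\le\delta^2\qquad(h>0,\ t\ge t_0).\tag{1.4}$$
Fix $h_1>0$ with $\|\min(u(t_0),2h_1)\|\le\delta$.

For large $t$ write $u=u(t)$ and $\mu=\mu_t$, and choose $h_0=h_0(t)$ so that $\|\min(u,2h_0)\|^2=\rho^2/2$. By (1.3) and Lemma 1(a), $\|\min(u,2h_1)\|\to\rho$ as $t\to\infty$. Since $\|\min(u,h)\|^2=2\int_0^hk\mu(k)\,dk$, we have $h_0<h_1$ for large $t$, and
$$\int_{h_0}^{h_1}h\mu(2h)\,dh\to\frac{\rho^2}{16},\qquad\int_0^\infty h\mu(h)\,dh\to\frac{\rho^2}2.$$
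Put
$$E(h)=\int_{u>h}\frac{2h}{u}\,f(u,|\nabla u|)\,dx.$$
Then $\int_0^\infty E(h)\,dh/h=2\varphi(u)=o(1/t)$ by (1.2). Consequently, for large $t$,
$$\int_{h_0}^{h_1}\Big[h^2\mu(2h)-\tfrac1{16}h^2\mu(h)-tE(h)\Big]\frac{dh}h>0.$$
So some $h\in(h_0,h_1)$ satisfies
$$\mu(2h)>\mu(h)/16,\qquad tE(h)<h^2\mu(h).$$

Let $g=\min(u,2h)$. Let $(a,b)$ be the mean value of $(g,|\nabla g|)$ over the ball $\{u>h\}$, and let $r_h$ be the radius of this ball. Then $h\le a\le2h$. On the ball $f(g,|\nabla g|)\le(2h/u)f(u,|\nabla u|)$, so Jensen's inequality gives
$$f(a,b)\le E(h)/\mu(h)\le a^2/t.$$
Integration by parts gives
$$dh\,\mu(2h)\le d\int(g-h)^+=-\int_{u>h}rg_r\le r_h\,\mu(h)\,b.$$
Thus $s=b/a\ge1/(32r_h)$, and $a^2s^{-d}\le C\delta^2$ by (1.4).

Define $R$ by $a^2|B_R|=\delta^2$. By (1.4), Lemma 2 applies on $[t_0,t]$. We have $a^2(R+1/s)^d\le C\delta^2$ and $\|\eta(t_0)\|\le\delta$, so
$$\frac{\rho}{2\sqrt2}\le\|\min(u,h_0)\|\le\|\min(u,a)\|\le\|y\|+\|\eta(t)\|\le C\delta.$$
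This is false for small $\delta$. Q.E.D.

## 2. Strong Asymptotic Convergence

For $q>0$ put
$$\kappa(z,q)=\frac{zf_z(z,q)+qf_q(z,q)}{qf_q(z,q)}$$
if $f$ is differentiable at $(z,q)$ and $f_q(z,q)>0$. Put $\kappa(z,q)=+\infty$ otherwise. By convexity the numerator is at least $f(z,q)$, so $\kappa\ge0$. The tangent at $(z,q)$ to the level curve of $f$ meets the $q$-axis at height $\kappa q$. Hence $\kappa$ is small where the level curves are close to rays through the origin.

**Definition.** $f$ is *positively conical* if there exist $c>0$ and $a_0>0$ such that
$$\int_0^{a_0}\kappa(z,cz^{1+2/d})\,\frac{dz}z<\infty.\tag{2.1}$$
It is *negatively conical* if $f(-z,q)$ is positively conical.

If $f(z_0,q_0)=0$ with $z_0,q_0>0$, then $f$ vanishes on the triangle with vertices $(0,0)$, $(z_0,0)$, $(z_0,q_0)$. Each curve $q=cz^{1+2/d}$ lies in its interior for small $z>0$. Therefore (2.1) implies
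$$f(z,q)>0\qquad\text{for all }z,q>0.\tag{2.2}$$

We parametrize the curve $q=cz^{1+2/d}$ by $\tau\in\mathbb R$. With $\epsilon=c^{-d/2}$, put
$$s=e^{-\tau},\qquad a=\epsilon s^{d/2},\qquad b=sa=ca^{1+2/d},\qquad v=\epsilon w_s=ae^{-sr}.$$
Evaluating $f$ and its derivatives at $(a,b)$, put
$$\lambda=f,\qquad A=af_z+bf_q,\qquad B=bf_q.$$
Then $0\le\lambda\le A$ and $\kappa=A/B$. Condition (2.1) says that $\kappa$ is integrable in $\tau$ near $+\infty$.

A prime will denote $d/d\tau$. We have $v'=(sr-d/2)v$ and $(v,v')=0$, and $\|v\|$, $\|v'\|$ are constant multiples of $\epsilon$. An integration by parts shows that
$$(u,v')=\tfrac12\int rv\,(su+u_r)\qquad(u\in H^1).\tag{2.3}$$

**Lemma 4.** *There is a constant $C_0=C_0(d)$ such that, if $f$ is differentiable at $(a,b)$ and $u\in H^1$, then $a^2\varphi(v)\le C_0\epsilon^2A$ and*
$$a^2\big(\varphi(u)-\varphi(v)\big)+B\,(u,v')\ge A\Big[\tfrac12\int sr\,vu-C_0\epsilon^2\Big].\tag{2.4}$$

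*Proof.* The graph of $f$ lies above its tangent plane at $(a,b)$. Since $\lambda\ge0$, this gives
$$f(z,q)\ge\frac Aa(z-a)+\frac B{sa}(q-sz)\qquad\text{for all }(z,q).\tag{2.5}$$
Take $z=u$ and $q=|\nabla u|\ge-u_r$. Multiply by $\tfrac12a^2sre^{-sr}$, which is at most $a^2$, and integrate. By (2.3),
$$a^2\varphi(u)\ge\tfrac12A\int sr\,v(u-a)-B\,(u,v').$$
Here $a\int sr\,v=Ca^2s^{-d}=C\epsilon^2$. Finally $(v,|\nabla v|)=e^{-sr}(a,b)$, so
$$a^2\varphi(v)\le a^2\lambda\int e^{-sr}\le C\epsilon^2A.$$
Q.E.D.

We shall use the lemma as follows. Assume (2.2), and suppose $f$ is differentiable at $(a,b)$ for almost all $\tau\ge\tau_1$. For $t_1\ge0$ and $\delta\ge0$ put
$$t(\tau)=t_1+\int_{\tau_1}^\tau\frac{a^2}{B+\delta\lambda}.$$
This is finite if $\delta>0$. It is also finite if $\delta=0$ and $\kappa$ is integrable, because $a^2/B\le\kappa a^2/\lambda$.

Let $u$ be a solution with $u(0)\in H^1$, and put
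$$D(\tau)=\tfrac12\|u(t(\tau))-v(\tau)\|^2.$$
Since $t(\tau)$ is locally absolutely continuous and $t'>0$ a.e., the function $D$ is locally absolutely continuous for $\tau>\tau_1$ and the chain rule holds a.e. By (1.1),
$$D'\le-t'\big(\varphi(u)-\varphi(v)\big)-(u,v').\tag{2.6}$$
Then (2.4) and $\lambda\le A$ yield
$$D'\le-\frac A{B+\delta\lambda}\Big[\tfrac12\int sr\,vu-C_0\epsilon^2-\delta\|u\|\,\|v'\|\Big].\tag{2.7}$$

**Theorem 1.** *All nonnegative solutions converge strongly if and only if $f$ is not positively conical. All solutions converge strongly if and only if $f$ is neither positively nor negatively conical.*

*Proof.* Suppose (2.1) holds. Take $\delta=0$ and $t_1=0$. For a nonnegative solution, (2.7) gives
$$\|u(t(\tau))-v(\tau)\|^2\le\|u(0)-v(\tau_1)\|^2+2C_0\epsilon^2\int_{\tau_1}^\infty\kappa.\tag{2.8}$$
By density this holds even if $u(0)\notin H^1$.

Choose $\tau_1$ so large that the last term is at most $\|v\|^2/4$, and let $u(0)=v(\tau_1)$. Then
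$$(u(t(\tau)),v(\tau))\ge\tfrac12\|v\|^2\qquad\text{for all }\tau\ge\tau_1,$$
although $v(\tau)\rightharpoonup0$. So the set of points $u(t(\tau))$ is not precompact. Hence $t(\tau)\to\infty$, and this radial solution does not converge strongly.

Conversely, suppose $f$ is not positively conical. We first show that every radial solution $u$ converges strongly.

If (2.2) fails, choose $a,s>0$ with $f(a,sa)=0$. By (1.3), Lemma 2 applies on every interval $[0,t]$ once $R$ is large. For $R'>R$ it gives
$$\|u(t)\|_{L^2(r>R')}\le\|y\|_{L^2(r>R')}+\|u(0)\|_{L^2(r>R)}.$$
Choosing first $R$ and then $R'$, we see that the tails of $u(t)$ are uniformly small. Lemma 1(a) now gives strong convergence.

If (2.2) holds, then $u(t)\rightharpoonup0$ by Lemma 1(d). Assume $\rho>0$, and take $\gamma,t_n,s_n$ from Lemma 3. Put $M=\|u(0)\|$, and choose $\sigma>0$ with $M\|w_1\|_{L^2(r<\sigma)}\le\gamma/4$. Since $u\ge0$,
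$$(u(t),w_s)\ge\gamma/2\quad\text{implies}\quad\tfrac12\int sr\,w_su(t)\ge\gamma_1:=\sigma\gamma/8.$$

Choose $\epsilon\le\gamma_1/(4C_0)$ such that $f$ is differentiable at almost every point of the corresponding curve. By Fubini's theorem almost every $\epsilon$ has this last property. Next choose $n$ with
$$\|u(t_n)\|^2-\rho^2\le\epsilon\gamma/2.$$
Apply (2.7) with initial time $t_n$, with $\tau_1=-\log s_n$, and with any $\delta>0$ so small that $\delta M\|v'\|\le\epsilon\gamma_1/4$. As long as $(u,w_s)\ge\gamma/2$, we have
$$D'\le-\frac{\epsilon\gamma_1}2\,\frac A{B+\delta\lambda}\le0.\tag{2.9}$$
But $\epsilon(u,w_s)=\tfrac12\|u\|^2+\tfrac12\|v\|^2-D$. So on any interval $[\tau_1,\tau]$ where (2.9) holds,
$$\epsilon(u,w_s)\ge\epsilon\gamma-\tfrac12\big(\|u(t_n)\|^2-\rho^2\big)\ge\tfrac34\epsilon\gamma.$$
By continuity (2.9) holds a.e. on all of $[\tau_1,\infty)$. Since $D\ge0$,
$$\int_{\tau_1}^\infty\frac A{B+\delta\lambda}\,d\tau\le\frac{2D(\tau_1)}{\epsilon\gamma_1}.$$
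Letting $\delta\downarrow0$ we obtain $\int_{\tau_1}^\infty\kappa<\infty$, contrary to hypothesis. Thus $\rho=0$, and $u$ converges strongly.

Now any nonnegative $u(0)\in C_c^\infty$ lies below the initial value of a radial solution. By Lemma 1(b) the tails of $u(t)$ are uniformly small, so by Lemma 1(a) it converges strongly. The initial values of strongly convergent solutions form a closed set, because the semigroup is nonexpansive. This proves the first assertion.

Replacing $u$ by $-u$ gives the corresponding assertion for nonpositive solutions. If $f$ is neither positively nor negatively conical, a solution with $u(0)\in C_c^\infty$ lies between two strongly convergent solutions, and the preceding argument applies again. Q.E.D.

*Remark.* Suppose $f$ is positively conical. The first part of the proof produces a radial solution with $\rho>0$. The second part then shows that (2.1) holds for almost every sufficiently large $c$, with $a_0$ depending on $c$. Hence there are nonnegative initial values of arbitrarily small norm for which $\rho>0$.

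## 3. The Asymptotic Profile

By symmetry it is enough to describe the positively conical case. Put $\hat w_s=w_s/\|w_s\|$.

**Theorem 2.** *Suppose (2.1) holds. Then $0$ is the only minimum point of $\varphi$, and $f$ is not negatively conical. The equations*
$$t=\frac2{cd}\int_{a(t)}^{a_0}\frac{dz}{z^{2/d}f_q(z,cz^{1+2/d})},\qquad s(t)=c\,a(t)^{2/d}$$
*define a function $s(t)\downarrow0$ on $[0,\infty)$, and every solution satisfies*
$$\lim_{t\to\infty}\|u(t)-\rho\,\hat w_{s(t)}\|=0,\qquad \rho=\lim_{t\to\infty}\|u(t)\|.\tag{3.1}$$
*Moreover, $\rho>0$ for a relatively open and dense set of nonnegative initial values.*

*Proof.* We keep the notation of Section 2. Let $\tau_0$ correspond to $a=a_0$, and put
$$T(\tau)=\int_{\tau_0}^\tau\frac{a^2}{B}.$$
We have seen that $T$ is finite and increases to $\infty$. A change of variable shows that $s(T(\tau))=e^{-\tau}$.

By (2.2) and Lemma 1(d), minimum points are nonpositive. If one of them were not $0$, the same lemma applied to $f(-z,q)$ would give $k>0$ with $f(-a,ka)=0$ for all small $a$. Then (2.5) would give $\kappa\ge k/(2s)$, contradicting (2.1). So $0$ is the only minimum point.

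We next show that
$$T\lambda/a^2\to0\qquad(\tau\to\infty).\tag{3.2}$$
Almost everywhere $\lambda'=-\tfrac d2A-B$, and therefore
$$(\log\lambda)'\le-1/\kappa.\tag{3.3}$$
Hence $\Lambda=\lambda/a^2$ satisfies
$$(\log\Lambda)'\le d-1/\kappa\le-1+\tfrac14(d+1)^2\kappa.$$
So there is a constant $L$ with $\Lambda(\tau)\le Le^{\sigma-\tau}\Lambda(\sigma)$ for $\tau_0\le\sigma\le\tau$. Since $\Lambda T'=\lambda/B\le\kappa$, we get
$$T(\tau)\Lambda(\tau)\le L\int_{\tau_0}^\tau e^{\sigma-\tau}\kappa(\sigma)\,d\sigma\to0,$$
which is (3.2).

For a solution $u$ put
$$U_\tau(x)=s^{-d/2}u(T(\tau),x/s).$$
We claim that if $u$ is radial, then there is a fixed $Y\in H$ such that
$$\|(U_\tau-Y)^+\|\to0.\tag{3.4}$$

First consider large $r$. Choose $R_0>0$ with $\epsilon^2|B_{R_0}|\ge\|u(0)\|^2$. By (1.3) we may apply Lemma 2 on $[0,T(\tau)]$ with the values $a,s$ belonging to $\tau$ and with $R=R_0/s$. The initial term is at most $\|u(0)\|^2_{L^2(r>R)}$, which tends to $0$. The other term tends to $0$ by (3.2). Thus
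$$\|(U_\tau-\epsilon e^{R_0-r})^+\|_{L^2(r>R_0)}\to0.\tag{3.5}$$

Next we exclude concentration at the origin. By (1.3) there is a constant $K\ge e^{1/2}$ such that $u(t)\le Kv(\tau)$ on the sphere $r=1/(2s)$, for all $t$ and $\tau$. Let $\eta=(u-Kv)^+$ inside this sphere and $\eta=0$ outside. Then $\eta\in H^1$ and $(u-Ka)^+\le\eta$. Where $\eta>0$ we have $u\ge a$, so (2.5) gives
$$-\eta_r\le s\eta+\frac{sa}B\,f(u,|\nabla u|).$$
Therefore
$$d\int\eta=-\int r\eta_r\le\frac12\int\eta+\frac a{2B}\varphi(u),$$
and consequently $\int(u-Ka)^+\le a\varphi(u)/B$. Also, by (1.1),
$$(\dot u,(u-Ka)^+)\le\varphi(\min(u,Ka))-\varphi(u)\le0.$$
Fix $t_1>0$ and evaluate $u$ at the time $t_1+T(\tau)$. Since $a'=-da/2$, the last two inequalities give
$$\frac d{d\tau}\|(u-Ka)^+\|^2\le dKa\int(u-Ka)^+\le dK\,\varphi(u)\,T'.$$
The bound $\|\dot u(t)\|\le\|u(0)\|/t$ shows that $\|u(t_1+T)-u(T)\|\to0$. Hence
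$$\limsup_{\tau\to\infty}\|(U_\tau-K\epsilon)^+\|^2\le\|(u(t_1)-Ka_0)^+\|^2+dK\int_{t_1}^\infty\varphi(u)\,dt.$$
The right side tends to $0$ as $t_1\to\infty$, by (1.2), (1.3), and Lemma 1(a). Together with (3.5) this proves (3.4), with $Y=K\epsilon\min(1,e^{R_0-r})$.

Now let $0\le u(0)\in C_c^\infty$. By comparison with a radial solution, (3.4) still holds. Evaluate $u$ at $T(\tau)$. By Lemma 4 and (2.6),
$$-T'\varphi(u)-C_0\epsilon^2\kappa\le(u,v')\le-D'+C_0\epsilon^2\kappa.$$
The functions $\kappa$ and $T'\varphi(u)$ are integrable on $[\tau_0,\infty)$, and $D$ is bounded. So $(u,v')$ is integrable as well. Choose $\tau_n\to\infty$ along which $\kappa$, $T'\varphi(u)$, and $(u,v')$ all tend to $0$, and write $U_n=U_{\tau_n}$.

For $u\ge0$, (2.5) gives
$$|\nabla u|\le su+\kappa sa+(sa/B)f(u,|\nabla u|).$$
After rescaling this reads
$$|\nabla U_n|\le U_n+\epsilon\kappa(\tau_n)+g_n,\qquad\|g_n\|_{L^1}=\epsilon^{-1}T'\varphi(u)\to0.$$
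Thus $(U_n)$ is bounded in $W^{1,1}_{\rm loc}$, and a subsequence converges a.e. to some $U\ge0$. By (3.4) and dominated convergence it converges in $H$. Hence $\|U\|=\rho$, $U\in H^1$, and $|\nabla U|\le U$.

Since $(u,v')\to0$ along $\tau_n$, (2.3) gives
$$\int re^{-r}(U+U_r)=0.$$
The integrand is nonnegative, so $U_r=-U$. Together with $|\nabla U|\le U$ this forces $\nabla(e^rU)=0$. Thus $U=\rho\hat w_1$.

By (2.7) we have $D'\le C_0\epsilon^2\kappa$, so $D$ has a limit as $\tau\to\infty$. Therefore $(u(T(\tau)),\hat w_s)$ has a limit, and we have just found that it is $\rho$. This proves (3.1) for $0\le u(0)\in C_c^\infty$. Both $u(t)$ and $\rho$ are nonexpansive functions of $u(0)$, so (3.1) holds for all nonnegative solutions.

Suppose $f$ were also negatively conical. Then there would be solutions $u\ge0$ and $\tilde u\le0$ with $\rho,\tilde\rho>0$. For each small $s$ there would be times $t,\tilde t$, tending to $\infty$ as $s\to0$, such that
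$$u(t)=\rho\hat w_s+o(1),\qquad\tilde u(\tilde t)=-\tilde\rho\hat w_s+o(1).$$
We argue as in [4, Theorem 5]. By symmetry we may assume $\varphi(\tilde u(\tilde t))\le\varphi(u(t))$ along a sequence $s\to0$. Then (1.1) shows that $\|u(\cdot)-\tilde u(\tilde t)\|$ is nonincreasing on $[0,t]$. In the limit,
$$(\rho+\tilde\rho)^2\le\|u(t_0)\|^2+\tilde\rho^2\qquad\text{for every }t_0.$$
This is impossible for large $t_0$.

It follows from Theorem 1 that nonpositive solutions tend strongly to $0$. By comparison, $\|u(t)^-\|\to0$ for every solution. Compare $u(t_0+t)$ with the solution which starts from $u(t_0)^+$, and recall that $\|u(t_0+t)-u(t)\|\to0$. We find
$$\limsup_{t\to\infty}\|u(t)-\rho\hat w_{s(t)}\|\le2\|u(t_0)^-\|.$$
Letting $t_0\to\infty$ proves (3.1) in general.

Finally, the set where $\rho>0$ is open by continuity. It is dense in the nonnegative cone by Lemma 1(b), since we may add to any nonnegative initial value one of the small initial values in the Remark after Theorem 1. Q.E.D.

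## 4. Flat Integrands

Strong convergence can fail only if $f$ is extremely flat at the origin, and the critical degree of flatness can be identified.

**Corollary 1.** *All solutions converge strongly if either*

(a) *there is a constant $L$ such that $f(z,q)\ge\exp(-L|\log q|^2)$ for all sufficiently small $|z|$ and $q>0$; or*

(b) *$f$ agrees near the origin with a real-analytic function.*

*In (a) the exponent $2$ cannot be replaced by a larger number, and in (b) analyticity cannot be replaced by infinite differentiability.*

*Proof.* Suppose (2.1) holds. By (3.3) and the Schwarz inequality,
$$(\tau-\tau_1)^2\le\Big(\int_{\tau_1}^\infty\kappa\Big)\log\frac{\lambda(\tau_1)}{\lambda(\tau)}.$$
Since $\tau_1$ may be arbitrarily large, $\tau^{-2}\log(1/\lambda)\to\infty$. This contradicts (a). It also contradicts (b), since the analytic function $f(\sigma^d,c\sigma^{d+2})$ would be positive for $\sigma>0$ and vanish to infinite order at $0$. The negatively conical case is symmetric. The last two assertions follow from Examples 2 and 3 below. Q.E.D.

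*Example 1.* Let $f(z,q)=qe^{-z/q}$ for $z\ge0$, with $f(z,0)=0$ there, and let $f(z,q)=q-z$ for $z<0$. For $q>0$ this is $qh(z/q)$ with $h$ convex, so $f$ is convex. It is nondecreasing in $q$. For $z>0$ we have $\kappa=q/(z+q)$, so (2.1) holds in every dimension. With $\ell=1/s$,
$$T=\epsilon\int^{\ell}k^{-d/2}(1+k)^{-1}e^k\,dk.$$
Hence $s(t)\log t\to1$, and (3.1) becomes the formula given in the Introduction.

Now add the convex function equal to $ze^{-1/z}$ for $z>0$ and to $0$ for $z\le0$. For $z>0$ we get
$$\kappa=\frac q{z+q}+\frac{1+z}{z+q}\exp\Big(\frac zq-\frac1z\Big),$$
while $\kappa\ge1$ for $z<0$. Condition (2.1) holds for no $c$ if $d=1$, for $c>1$ if $d=2$, and for all $c$ if $d\ge3$. So the same integrand gives strong convergence on the line and fails to give it in every higher dimension.

*Example 2.* Let $F$ be convex and $C^1$ on $[0,s_0]$ and positive on $(0,s_0]$, with $F(0)=F'(0)=0$. Put
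$$f(z,q)=\max_{0\le\sigma\le s_0}\big[F'(\sigma)q-(\sigma F'(\sigma)-F(\sigma))z\big].$$
This satisfies our standing hypotheses and is nonincreasing in $z$. For $0<q<s_0z$ it equals $zF(q/z)$, and there
$$\kappa=\frac{F(s)}{sF'(s)},\qquad s=q/z.$$

Take $F(s)=\exp(-|\log s|^\theta)$ with $\theta>2$ and $s_0$ small. Then $\kappa=\theta^{-1}|\log s|^{1-\theta}$, so (2.1) holds. Yet
$$f(z,q)\ge f(1,q)=\exp(-|\log q|^\theta)\qquad(z\le1,\ q<s_0).$$

If instead $F(s)=\exp(-s^{-d-1})$, then *no* nonnegative solution other than $0$ converges strongly. Indeed, (2.8) is now available for every $\epsilon>0$. If $\rho=0$ it gives, for all $s<s_0$,
$$2\epsilon\,(u(0),w_s)\le\|u(0)\|^2+2C_0\epsilon^2s^{d+1}.$$
With $\epsilon=s^{-(d+1)/2}$ we get $\int u(0)e^{-sr}=O(s^{1/2})$, so $u(0)=0$.

*Example 3.* Let $G(y)=\exp(-4/(1-y))$ on $[-1,1)$, and $G(1)=0$. Then
$$G''=\frac{8(1+y)}{(1-y)^4}\,G\ge0,\qquad G-yG'=\Big(\frac{1+y}{1-y}\Big)^2G\ge0.$$
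So $NG(z/N)$ is convex on the cone $N\ge|z|$ and nondecreasing in $N$. Substituting $N=(z^2+q^2)^{1/2}$, we obtain a convex function $g(z,q)$ which is nondecreasing in $q$, homogeneous of degree one, and smooth away from the origin.

Put $f=ge^{-1/g}$, with $f=0$ where $g=0$. This satisfies our standing hypotheses. Since $0\le g\le N$ and the derivatives of $g$ grow at most like powers of $1/N$, the function $f(z,|p|)$ is $C^\infty$ on all of $\mathbb R^{1+d}$. The functions $f$ and $g$ have the same $\kappa$. For $z>0$ and $y=z/N$ it is
$$\kappa=\frac{1-y}{(1+y)^3}\le\frac{q^2}{2z^2}.$$
Hence (2.1) holds in every dimension.

## 5. Comparable Energies

The criterion of Theorem 1 survives a loss of Euclidean invariance, provided the energy remains comparable with an invariant one. The reason is a fact about arbitrary Hilbert spaces.

**Theorem 3.** *Let $\Phi$ and $\Psi$ be l.s.c. convex functions from a real Hilbert space to $[0,\infty]$ which vanish at $0$. Suppose that for some $\theta\in(0,1]$,*
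$$\Psi(\theta x)\le\Phi(x)\quad\text{and}\quad\Phi(\theta x)\le\Psi(x)\qquad\text{for all }x.$$
*Then all trajectories of steepest descent for $\Phi$ converge strongly if and only if all those for $\Psi$ do.*

*Proof.* Let $x$ be a trajectory for $\Phi$. Fix $t_0>0$, and let $y$ be the trajectory for $\Psi$ with $y(t_0)=\theta x(t_0)$. For almost all $t>t_0$,
$$(\dot x,x-\theta y)+(\dot y,y-\theta x)\le\Phi(\theta y)-\Phi(x)+\Psi(\theta x)-\Psi(y)\le0.$$
So $\|y-\theta x\|^2+(1-\theta^2)\|x\|^2$ is nonincreasing. Since $\|x\|$ is also nonincreasing,
$$\|y(t)-\theta x(t)\|^2\le\|x(t_0)\|^2-\lim_{t'\to\infty}\|x(t')\|^2\qquad(t\ge t_0).$$
The right side tends to $0$ as $t_0\to\infty$. If every such $y$ converges strongly, it follows that $x(t)$ is Cauchy. The converse follows by symmetry. Q.E.D.

**Corollary 2.** *Let $F(x,z,p)$ be measurable in $x$ and convex in $(z,p)$. Suppose that for some $\theta\in(0,1]$ and some $f$ satisfying the standing hypotheses,*
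$$f(\theta z,\theta|p|)\le F(x,z,p)\le f(z/\theta,|p|/\theta).$$
*Let $\Psi$ be the l.s.c. envelope in $H$ of the functional $\int F(x,u,\nabla u)\,dx$ on $H^1$. Then steepest descent for $\Psi$ converges strongly from every initial value if and only if $f$ is neither positively nor negatively conical.*

*Proof.* Convexity and the two inequalities pass to the l.s.c. envelopes. Apply Theorem 3 with $\Phi=\varphi$, and then Theorem 1. Q.E.D.

The hypothesis of Corollary 2 holds, in particular, whenever $\theta f(z,|p|)\le F(x,z,p)\le\theta^{-1}f(z,|p|)$.
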